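# The Approximation Threshold of Flow Scheduling in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow scheduling asks for one path per user so as to minimize a sum of load-dependent edge costs. Since the problem is NP-hard, distributed schemes settle for an equilibrium. We determine how much better any efficient scheme can do. For every convex edge cost $c$, unless P = NP, the best factor attainable in polynomial time is exactly $\sup_n \mathbb E\,c(\mathrm{Poi}(n))/c(n)$. This holds even in undirected networks of maximum degree three, with unit flows and the same cost on every edge. For $c(k)=k^q$ the threshold is the Bell number: $2,5,15,\dots$ for $q=2,3,4,\dots$. The matching lower bound was previously known for users who choose among arbitrary lists of resource sets, rather than among the paths of a network. For arbitrary nondecreasing costs we determine the threshold within a factor of three, assuming at least linear growth in the undirected case. All the lower bounds follow from one theorem: for any prescribed distribution of edge loads, it is NP-hard to distinguish networks in which it can be realized from networks in which nothing better than the Poisson distribution can. The same threshold governs pricing schemes and efficient learning in an unknown environment.

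***Keywords: Flow Scheduling, Hardness of Approximation, Poisson Ratio, Price of Anarchy, Regret***

## I. INTRODUCTION

We study $K$ users who share a network. Each sends one unit of flow along a single path, and an edge that carries $k$ flows costs $c(k)$. The aim is to minimize the total cost.

Yang, Liu and Zhao [1] approached this problem with a virtual game, in which routers charge marginal costs and users take turns running the Bellman–Ford algorithm. They bounded its price of anarchy for polynomial costs and extended it to unknown costs. They measure regret against an equilibrium, on the grounds that the optimum is intractable. This leaves open how close to the optimum an efficient scheme can come. The answer is given by the following quantity.

**Definition 1:** A **cost function** is a nondecreasing map $c:\{0,1,\dots\}\to[0,\infty)$ with $c(0)=0<c(1)$. Its **Poisson ratio** is
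$$\rho(c)=\sup_{\mu}\frac{\mathbb E\,c(\mathrm{Poi}(m_\mu))}{\mathbb E_\mu\, c}, \tag{1}$$
where $\mu$ ranges over finitely supported distributions on $\{0,1,\dots\}$ with mean $m_\mu>0$.

Our main result, Theorem 1, is that every factor below $\rho(c)$ is NP-hard in networks. The rest of the paper shows that the bound is attained for convex costs, even by routers that must first learn those costs.

### A. Background of Flow Scheduling

Upper bounds have been known for some time. For $c(k)=k^q$, Andrews, Fernández Anta, Zhang and Zhao [2] obtained a constant factor. Bampis et al. [3] improved it to $\mathrm{Bell}(q)=\mathbb E[\mathrm{Poi}(1)^q]$, and Makarychev and Sviridenko [4] extended this to unequal demands. Paccagnan and Gairing [5] reached $\rho(c)+\varepsilon$ for general convex costs.

On the negative side, Meyers and Schulz [6] ruled out every finite factor in networks when the convex costs may be chosen adversarially. Roughgarden [7] proved a lower bound of the form $(\beta d)^{d/2}$ for congestion games with delays of degree $d$.

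The closest work is [5]. It proves that $\rho(c)$ is the threshold for convex costs in *general* congestion games, where each user's allowed resource sets are listed explicitly. Its authors state that their algorithmic results extend to networks, but do not claim this for their hardness result. To our knowledge, no matching lower bound was known for networks, even for $c(k)=k^2$ in directed graphs.

### B. From Resource Sets to Paths

The reduction in [5] uses Feige's partition systems [8], in which many strategies of one user contain the same resource. In a network, two paths of one user that share an edge can be spliced there, and the user gains strategies that the reduction did not intend. Undirected edges create further shortcuts.

We therefore let each shared edge meet only one intended path of each user. A variable of the source problem is represented by many users, and each value of the variable that an edge inspects is read from a different one. Nothing forces these users to agree. We show that disagreement does not help them.

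Several tools are borrowed. The use of large girth to penalize unintended paths comes from hardness proofs for undirected routing and network design [9]–[11]. Replacing a variable by copies and sampling constraints among them is an idea used by Trevisan [12]. We also use Khot's smooth form of Label Cover [13]. The algorithms of Sections IV and VI combine standard methods and are included to show that the lower bound is tight.

## II. SYSTEM MODEL

### A. Cost Modeling

A network is a directed or undirected graph $G=(V,E)$ with $K$ pairs $(s_i,t_i)$. A routing $F$ selects a simple $s_i$–$t_i$ path for each user $i$. The load $f_e$ is the number of selected paths containing $e$, and
$$C(F)=\sum_{e\in E}c_e(f_e),\qquad C^*=\min_F C(F). \tag{2}$$
If costs are random, as in [1], then $c_e$ denotes the expected cost. Algorithms receive $c_e(1),\dots,c_e(K)$ as rational numbers. When a cost function is fixed in a complexity statement, we assume that $c(k)$ can be computed in time polynomial in $k$ and the number of digits required.

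**Definition 2:** The **load profile** $\nu_F$ is the distribution of $f_e$ for a uniformly random edge $e$.

We write $d_{TV}$ for total variation distance and $[n]=\{1,\dots,n\}$.

### B. Values of the Poisson Ratio

If $c$ is convex, (1) is the ratio of [5]:
$$\rho(c)=\sup_{n\ge1}\frac{\mathbb E\,c(\mathrm{Poi}(n))}{c(n)}. \tag{3}$$
To see this, suppose the right side is a finite number $\rho'$. The function $m\mapsto\mathbb E\,c(\mathrm{Poi}(m))$ is convex and vanishes at zero. It is therefore at most $\rho'$ times the linear interpolation of $c$. By Jensen's inequality, that interpolation at $m_\mu$ is at most $\mathbb E_\mu c$.

Since $\mathrm{Poi}(n)/n$ is an average of $n$ copies of $\mathrm{Poi}(1)$, (3) gives $\rho(k^q)=\mathrm{Bell}(q)$ for all real $q\ge1$. For $c(k)=2^k-1$ it gives $\rho=\infty$.

For any $c$, taking $\mu=(1-t)\delta_0+t\delta_k$ with $t\to0$ shows that
$$\rho(c)\ge \sup_{k\ge1}\frac{k\,c(1)}{c(k)}. \tag{4}$$
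Equality holds if $c(k)\le k\,c(1)$ for all $k$, which includes all concave costs.

## III. HARDNESS IN KNOWN MODEL

### A. Main Results

**Theorem 1:** Let $c$ be a cost function and $1\le\alpha<\rho(c)$. There are constants $\theta_1>0$ and $\theta_2>\alpha\theta_1$ such that it is NP-hard to distinguish $C^*\le\theta_1|E|$ from $C^*\ge\theta_2|E|$ in networks of maximum degree three with cost $c$ on every edge. This holds

1. for directed acyclic networks;
2. for undirected networks, provided $\gamma=\inf_{k\ge1}c(k)/k>0$.

The condition $\gamma>0$ holds for every convex cost. More generally, it holds whenever the cost per flow $c(k)/k$ is nondecreasing. It cannot be omitted: the cost $\min(k,1)$ has $\rho=\infty$, but defines the Steiner forest problem, which has a factor 2 algorithm.

We derive Theorem 1 from a statement that does not mention costs.

**Theorem 2:** Let $\mu$ be a distribution on $\{0,\dots,M\}$ with rational probabilities and mean $m>0$, and let $0<\varepsilon<1$. A deterministic polynomial-time algorithm maps each 3SAT formula to a network of maximum degree three, together with an acyclic orientation in which every user has a path, so that the following hold.

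(i) If the formula is satisfiable, some directed routing has all loads at most $M$ and $d_{TV}(\nu_F,\mu)\le\varepsilon$.

(ii) If it is unsatisfiable, every directed routing has $d_{TV}(\nu_F,\mathrm{Poi}(m))\le\varepsilon$.

(iii) If it is unsatisfiable, every undirected routing either has average load above $1/\varepsilon$ or satisfies
$$\nu_F([k,\infty))\ge \Pr\{\mathrm{Poi}(m)\ge k\}-\varepsilon\quad\text{for all }k. \tag{5}$$

**Proof of Theorem 1:** By (1), monotone convergence and continuity, there are a rational distribution $\mu$ with mean $m$ and a cutoff $k_0$ such that
$$\theta:=\mathbb E\,c(\min\{\mathrm{Poi}(m),k_0\})>\alpha\,\mathbb E_\mu c .$$
Apply Theorem 2. In the satisfiable case, $C^*/|E|\le \mathbb E_\mu c+\varepsilon c(M)$. A routing that satisfies (5) has
$$\frac{C(F)}{|E|}\ge\sum_{k=1}^{k_0}\big(c(k)-c(k-1)\big)\,\nu_F([k,\infty))\ge\theta-\varepsilon c(k_0).$$
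In the unsatisfiable case this covers all directed routings. An undirected routing that violates (5) has $C(F)/|E|\ge\gamma/\varepsilon$. A sufficiently small $\varepsilon$ gives the required gap. ∎

In particular, the factor $\mathrm{Bell}(q)$ of [3], [4] cannot be improved unless P = NP.

The rest of this section builds the network of Theorem 2. The lemmas are proved in Appendices A–D, and the theorem in Appendix E. Put
$$\eta=\varepsilon/5,\qquad \delta=(\eta/3M)^2 .$$
A *constant* is a number that depends only on $\mu$ and $\varepsilon$.

### B. Tests

A Label Cover instance consists of a bipartite graph with sides $X,Y$, label sets $\mathcal A,\mathcal B$, and a map $\phi_{uy}:\mathcal A\to\mathcal B$ for each edge $uy$. A labeling gives each $u\in X$ a label $a_u\in\mathcal A$ and each $y\in Y$ a label $b_y\in\mathcal B$. It satisfies $uy$ if $\phi_{uy}(a_u)=b_y$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. The following form of its hardness is known [8], [13]–[15].

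**Lemma 1:** 3SAT reduces in deterministic polynomial time to biregular Label Cover instances with constant degrees and label sets. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$. Moreover, for every $u\in X$ and all labels $a\ne a'$,
$$\Pr_{y\sim u}\{\phi_{uy}(a)=\phi_{uy}(a')\}\le\delta, \tag{6}$$
where $y$ is a uniformly random neighbor of $u$.

Let $d$ be the degree of the vertices in $Y$. Write $\mu$ as the uniform distribution on a finite list of integers, with repetitions allowed.

**Definition 3:** A **test** consists of a vertex $y\in Y$ and, for every $b\in\mathcal B$,

- a position in the list, whose entry is denoted $k_b$;
- a sequence $u_{b1},\dots,u_{bM}$ of neighbors of $y$.

Its **slots** are the triples $(b,j,a)$ with $1\le j\le k_b$ and $\phi_{u_{bj}y}(a)=b$. Such a slot has *vertex* $u_{bj}$ and *label* $a$.

In a uniformly random test, $y$ is uniform. Given $y$, all the $k_b$ and $u_{bj}$ are independent, and each $k_b$ has law $\mu$.

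A test has at most $S=M|\mathcal A||\mathcal B|$ slots, which we number from 1. Each $u\in X$ occurs in at most $\Delta$ tests, for a constant $\Delta$. The number of tests is a constant multiple of $|Y|$ and is at least $|X|/d$.

**Lemma 2:**

(a) Suppose a labeling satisfies every edge. Switch on each slot whose label is the label assigned to its vertex. Then the number of slots switched on in a random test has law $\mu$.

(b) Suppose the value is at most $\delta$. For each $u\in X$ let $p_u$ be any distribution on $\mathcal A$. In a random test, switch on the slots independently, using probability $p_u(a)$ for a slot with vertex $u$ and label $a$. Then the number $Z$ switched on satisfies $d_{TV}(Z,\mathrm{Poi}(m))\le\eta$.

### C. Removing Short Cycles

Fix the following constants, in this order:
$$W=\lceil 6S/\eta\rceil,\qquad L=\lceil 2W/(\varepsilon\eta)\rceil,\qquad R=\big\lceil\max\{8S^2/\eta^2,\ 2d|\mathcal A|(L+5)\}\big\rceil,$$
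$$D=(S\Delta+1)R,\qquad g=SD(L+W+5S)+|\mathcal A|(L+5). \tag{7}$$
A word in formal symbols and their inverses is *reduced* if no symbol stands next to its own inverse.

**Lemma 3:** There are a constant $N$ and permutations $\pi_{\chi,\sigma}$ of $[N]$, for $\chi\in[D]$ and $\sigma\in[S]$, with two properties.

(a) Let $s\le S$, let $\chi_1,\dots,\chi_R$ be distinct, and let $I_1,\dots,I_s\subseteq[N]$. For uniform $(r,x)\in[R]\times[N]$, the law of
$$\sum_{\sigma\le s}\mathbf 1\{\pi_{\chi_r,\sigma}(x)\in I_\sigma\}$$
is within total variation distance $\eta$ of a sum of independent Bernoulli variables with means $|I_\sigma|/N$.

(b) Call $x\in[N]$ *bad* if it is fixed by a nonempty reduced word of length at most $g+3$ in the $\pi_{\chi,\sigma}$. At most $\eta N$ points are bad.

These permutations do not depend on the formula, so they can be built into the reduction.

Make $R$ copies of each test and call them *blocks*. Give each block $\beta$ a color $\chi(\beta)\in[D]$. Two blocks must get different colors if they copy the same test or have slots with a common vertex. Each block conflicts with fewer than $D$ others, so greedy coloring succeeds.

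The **users** are the pairs $(u,z)\in X\times[N]$. The **trunks** are the pairs $(\beta,x)$, where $\beta$ is a block and $x$ is not bad. If slot $\sigma$ of $\beta$ has vertex $u$ and label $a$, we *attach* the user $(u,\pi_{\chi(\beta),\sigma}(x))$ to the trunk $(\beta,x)$ *with label $a$*. Let $H$ be the bipartite multigraph of attachments.

The graph $H$ has no cycle of length at most $g+3$, and in particular no parallel edges. To see this, mark each attachment with $(\chi(\beta),\sigma)$. Attachments at one trunk have different marks. So do attachments at one user, because the user and the mark determine the block, the slot and $x$. A short cycle through $(\beta,x)$ would thus spell a reduced word fixing $x$, which is impossible.

Each user has at most $S\Delta R$ attachments, so each trunk shares a user with fewer than $SD$ others. We greedily give the trunks *ranks* in $[SD]$ so that trunks with a common user have different ranks.

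### D. The Network

1) Each trunk becomes a directed path with $W$ edges. A binary in-tree with $S$ leaves, called *entrances*, is rooted at its first vertex. A binary out-tree with $S$ leaves, called *exits*, is rooted at its last vertex. The resulting tree is a *junction*.

2) Each user $i$ receives a binary out-tree rooted at $s_i$ and a binary in-tree rooted at $t_i$. Each of these terminal trees has one leaf for every $a\in\mathcal A$.

3) From leaf $a$ of the source tree starts a new directed path with $L$ edges, called a *lead*.

4) List the trunks attached to $i$ with label $a$ in order of increasing rank. Single directed edges, called *links*, join the end of the lead to the first junction, each junction to the next, and the last junction to leaf $a$ of the sink tree. An attachment through slot $\sigma$ uses entrance $\sigma$ and exit $\sigma$. If the list is empty, one link joins the lead to the sink leaf.

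The resulting directed $s_i$–$t_i$ path is **route $a$** of user $i$. The network has maximum degree three. It is acyclic because ranks increase along links between junctions.

Users need not follow their routes. The next lemma limits what they gain by leaving them.

**Lemma 4:**

(a) Every directed $s_i$–$t_i$ path is a route of user $i$.

(b) For every undirected simple $s_i$–$t_i$ path $P$ there is a label $a$ such that $P$ fully contains all but at most $|P|/L$ of the trunks on route $a$. Here $|P|$ is the number of edges of $P$.

The idea of the proof of Theorem 2 is now simple. Almost all edges lie on trunks. When users follow routes, Lemmas 2 and 3 determine the distribution of trunk loads. By Lemma 4, each trunk that a user avoids costs at least $L$ edges of path length, and $L$ is much larger than $W$.

## IV. ALGORITHM IN KNOWN MODEL

### A. Relaxation and Rounding

For $x\in[0,K]$, let $\check c_e(x)$ be the minimum of $\mathbb E_\mu c_e$ over distributions $\mu$ on $\{0,\dots,K\}$ with mean $x$. This lower envelope is convex and nondecreasing, and it is linear between consecutive integers.

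Put $\rho=\max_e\rho(c_e)$ and assume it is finite. Put $\kappa=1$ if every $c_e$ either is convex or satisfies $c_e(k)\le kc_e(1)$ for all $k$. Otherwise put $\kappa=3$.

**Lemma 5:** If $Z$ is a sum of $K$ independent Bernoulli variables and $\mathbb EZ=x$, then $\mathbb E\,c_e(Z)\le\kappa\rho\,\check c_e(x)$.

The convex case is the usual comparison with a Poisson variable [3]–[5]. The proof is in Appendix F.

### B. Virtual Game Design

Scale the costs so that $c_e(K)\le1$, and extend $\check c_e$ beyond $K$ with its last slope. For a parameter $0<h\le1$, define the price
$$w_e(x)=\frac{\check c_e(x+h)-\check c_e(x)}{h}. \tag{8}$$
This is the marginal price of [1], applied to the envelope and to a flow of size $h$. Each edge stores a virtual load $x_e$, initially zero. Round $j=1,\dots,J$ runs as follows, with $\omega_j=2/(j+1)$.

1) Each edge posts the price $w_e(x_e)$.

2) Each user finds a cheapest simple path by the Bellman–Ford algorithm, with fixed tie-breaking.

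3) Each edge counts the number $y_e$ of these paths that contain it, and replaces $x_e$ by $(1-\omega_j)x_e+\omega_jy_e$.

4) Each user independently adopts the new path with probability $\omega_j$, and otherwise keeps its old path.

This is a distributed form of the Frank–Wolfe method [16]. It requires no knowledge of $\rho$.

**Theorem 3:**

(a) A routing of cost at most $\kappa\rho\,C^*$ can be found in deterministic polynomial time.

(b) Suppose the price functions used in the virtual game are fixed in advance, nonnegative, and within $\xi$ of (8). Then its final routing satisfies
$$\mathbb E\,C(F)\le\kappa\rho\Big(C^*+h|E|+\xi K|E|+\frac{2K^2|E|}{hJ}\Big). \tag{9}$$

The proof is in Appendix G. In the settings of Theorem 1, the threshold is therefore exactly $\rho(c)$ when $\kappa=1$, and it always lies between $\rho(c)$ and $3\rho(c)$. Unless P = NP, a constant factor is attainable if and only if $\rho(c)<\infty$.

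## V. PRICE OF ANARCHY

**Definition 4:** An **efficient pricing scheme** is a deterministic polynomial-time algorithm that reads the whole instance and outputs a nonnegative rational price for each edge at each load. Each user minimizes the total price of its path. The scheme's **price of anarchy** is the supremum of $C(F)/C^*$ over instances and pure Nash equilibria $F$.

**Theorem 4:** Unless NP = coNP, every efficient pricing scheme has price of anarchy at least $\rho(c)$ on each class of networks in Theorem 1.

**Proof:** We follow Roughgarden's argument [7]. Suppose the price of anarchy is at most $\alpha<\rho(c)$. A pure equilibrium always exists [17], and shortest-path computations verify it. For a satisfiable formula, every equilibrium costs at most $\alpha\theta_1|E|$. For an unsatisfiable formula, every equilibrium costs at least $\theta_2|E|$. An expensive equilibrium is thus an efficiently checkable certificate of unsatisfiability. ∎

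For convex costs, the taxes of [5] come arbitrarily close to this bound. The table concerns polynomial costs of degree $q$ with nonnegative coefficients. Its first two rows are the prices of anarchy computed in [18] for general congestion games.

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|
| Marginal prices, as in [1] | 3 | 13 | 57.36 | 391 |
| Best prices depending only on the edge's own cost and load | 2.012 | 5.101 | 15.551 | 55.452 |
| Threshold in undirected networks (Theorems 1 and 4) | 2 | 5 | 15 | 52 |

## VI. ALGORITHM IN UNKNOWN MODEL

Time is now divided into $T$ periods. The cost of edge $e$ at load $k\le K$ is a random variable in $[0,1]$ with unknown mean $c_e(k)$, drawn independently in each period. As in [1], a router may use a period to probe an edge with a flow of a chosen size. A period spent on probing or path computation is charged $|E|$, the largest possible routing cost.

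### A. Exploration

Set $\varepsilon=T^{-1/3}$. Following a fixed schedule, each edge is probed
$$\tau=\big\lceil18K^2|E|^2\ln(2K|E|)/\varepsilon^2\big\rceil$$
times at each load $1,\dots,K$. Its router stores the sample means and computes their lower convex envelope, with value zero at load zero.

### B. Exploitation

The routers run the virtual game with these envelopes, taking
$$h=\frac{\varepsilon}{3|E|},\qquad J=\big\lceil18K^2|E|^2/\varepsilon^2\big\rceil .$$
Each round takes $O(K|V|)$ periods. The resulting routing is used in all remaining periods.

## VII. REGRET ANALYSIS

**Definition 5:** The **$\alpha$-regret** of a policy is its expected total cost over $T$ periods minus $\alpha TC^*$.

The logarithmic regret in [1] counts periods spent away from equilibrium, so its rate is not comparable with the rates below. Our question is which multiples of the optimum can be learned efficiently.

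**Theorem 5:**

(a) The policy of Section VI has $\kappa\rho$-regret at most $\big(\kappa\rho+\mathrm{poly}(K,|V|,|E|)\big)T^{2/3}$.

(b) Let $c$ be convex and polynomially bounded, let $1\le\alpha<\rho(c)$, and let $\zeta>0$. Unless NP = RP, no randomized policy running in time polynomial in $K,|V|,|E|,T$ has $\alpha$-regret at most $\mathrm{poly}(K,|V|,|E|)\,T^{1-\zeta}$. This holds even for centralized policies on undirected networks in which every edge has the known deterministic cost $c(k)/c(K)$.

Part (a) holds because (9) is linear in the price error. For part (b), a policy with small regret would find a cheap routing within polynomially many periods. Details are in Appendix H.

## VIII. CONCLUSIONS

For convex costs, flow scheduling in networks has the same approximation threshold as scheduling over arbitrary resource sets, even when the network is undirected, homogeneous and of degree three. Routers that only probe their own edges and run Bellman–Ford can approach this threshold. Under standard complexity assumptions, no efficient centralized algorithm or pricing scheme can beat it.

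Two questions remain. For general nonconvex costs we have located the threshold only within a factor of three. For undirected networks with $\inf_k c(k)/k=0$, the Poisson ratio is not the answer in general, and we do not know what replaces it.

## APPENDIX A: Proof of Lemma 1

All assertions except (6) are the standard consequence of the PCP theorem [14] and parallel repetition [15], applied to Feige's regular version of 3SAT [8]. Starting from such an instance, we add (6) by the method of [13].

Let $n=\lceil1/\delta\rceil$. The new left vertices are the tuples $(u_1,\dots,u_n)$, with labels in $\mathcal A^n$. For each $i\in[n]$ and each neighbor $y$ of $u_i$, join this tuple to the right vertex $(i,(u_j)_{j\ne i},y)$. Right labels lie in $\mathcal A^{n-1}\times\mathcal B$. The map on this edge applies $\phi_{u_iy}$ to coordinate $i$ and keeps the other coordinates.

The new instance is biregular, with constant degrees and polynomial size. A perfect labeling extends coordinatewise. Fixing $i$ and $(u_j)_{j\neq i}$ partitions the edges into copies of the old instance, so the value does not increase.

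Two distinct labels differ in some coordinate $j$, and their images can agree only if $i=j$. This has probability $1/n\le\delta$. ∎

## APPENDIX B: Proof of Lemma 2

(a) Among the slots $(b,j,\cdot)$, exactly one is on if $b=b_y$, and none is on otherwise. The total is $k_{b_y}$, which has law $\mu$.

(b) For $y\in Y$ and $b\in\mathcal B$, define
$$q_y(b)=\mathbb E_{u\sim y}\sum_{a:\,\phi_{uy}(a)=b}p_u(a),\qquad 
r_y(b)=\mathbb E_{u\sim y}\sum_{\substack{a\ne a'\\ \phi_{uy}(a)=\phi_{uy}(a')=b}}p_u(a)p_u(a').$$
Then $q_y$ is a distribution on $\mathcal B$. Label each $u$ according to $p_u$ and each $y$ according to $q_y$, independently. The expected fraction of satisfied edges is $\mathbb E_y\sum_bq_y(b)^2$. The bound on the value, together with (6) and biregularity, gives
$$\mathbb E_y\sum_b q_y(b)^2\le\delta,\qquad \mathbb E_y\sum_b r_y(b)\le\delta. \tag{10}$$

Condition on $y$ and the $k_b$, but not on the $u_{bj}$. For $j\le k_b$, let $Z_{bj}$ count the slots $(b,j,\cdot)$ that are on. These variables are independent, with
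$$\mathbb EZ_{bj}=q_y(b),\qquad \mathbb E\,Z_{bj}(Z_{bj}-1)=r_y(b).$$
Since $\Pr\{Z_{bj}=0\}\ge1-q_y(b)$, the distance from $Z_{bj}$ to a Bernoulli variable of the same mean is
$$q_y(b)-\Pr\{Z_{bj}=1\}=\mathbb E\big[Z_{bj}\mathbf 1\{Z_{bj}\ge2\}\big]\le r_y(b).$$
A Bernoulli variable of mean $q$ is at distance $q(1-e^{-q})\le q^2$ from $\mathrm{Poi}(q)$. Couple the summands one at a time, as in Le Cam's inequality [19]. The conditional law of $Z$ is then within $M\sum_b(r_y(b)+q_y(b)^2)$ of $\mathrm{Poi}(\Lambda)$, where $\Lambda=\sum_bk_bq_y(b)$.

Given $y$, the variable $\Lambda$ has mean $m$ and variance at most $M^2\sum_bq_y(b)^2$. Thus $\mathbb E|\Lambda-m|\le M\sqrt\delta$. Also $d_{TV}(\mathrm{Poi}(\Lambda),\mathrm{Poi}(m))\le|\Lambda-m|$. Averaging and using (10),
$$d_{TV}(Z,\mathrm{Poi}(m))\le2M\delta+M\sqrt\delta\le3M\sqrt\delta=\eta.\qquad∎$$

## APPENDIX C: Proof of Lemma 3

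Choose the permutations independently and uniformly. We show that both properties hold with probability tending to one as $N\to\infty$.

(a) The case $s=0$ is trivial. Fix $s\ge1$, the colors, the sets $I_\sigma$, and a set $U\subseteq\{0,\dots,s\}$. Let $\Phi$ be the fraction of pairs $(r,x)$ for which the sum lies in $U$. For each pair, the values $\pi_{\chi_r,\sigma}(x)$ are independent and uniform. So $\mathbb E\Phi$ is the probability that the Bernoulli sum lies in $U$.

The variable $\Phi$ depends on $sR$ independent permutations. Exchanging two values of one permutation changes it by at most $2/(RN)$. Revealing the $sRN$ values one at a time therefore gives a martingale with differences bounded by $2/(RN)$. By Azuma's inequality and (7),
$$\Pr\{|\Phi-\mathbb E\Phi|>\eta\}\le2\exp\Big(-\frac{\eta^2RN}{8S}\Big)\le2e^{-SN}.$$
There are at most $2^{SN}$ choices of the sets $I_\sigma$. The number of choices of $s$, the colors and $U$ does not depend on $N$. The union bound tends to zero.

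(b) We use the exposure argument of Broder and Shamir [20]. Fix $x$ and a nonempty reduced word of length $\ell\le g+3$, and reveal the trajectory of $x$ letter by letter. Until a point repeats, each step asks for an unrevealed value, because the word is reduced. Each such step lands on an earlier point with probability at most $\ell/(N-\ell)$. So the word fixes $x$ with probability at most $\ell^2/(N-\ell)$.

The number of words does not depend on $N$. The expected number of bad points is therefore $O(1)$, and Markov's inequality finishes the proof. ∎

## APPENDIX D: Proof of Lemma 4

Give each network edge an *owner* in $H$. The edges of a junction belong to its trunk. Terminal trees, leads and links belong to their user. If two edges share a vertex, their owners are equal or adjacent in $H$.

Let $G_i$ consist of the edges owned by $i$ and the junctions attached to $i$. For each label $a$, the lead, links and junctions of route $a$ form a tree, which we call a *chain*. Since $H$ has no parallel edges, the chains are disjoint. Each meets the terminal trees only at their two leaves $a$. This has two consequences.

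- **(F1)** Every $s_i$–$t_i$ walk in $G_i$ contains all trunks of some route. Otherwise, deleting one missed trunk edge from each chain would separate $s_i$ from $t_i$ without affecting the walk.
- **(F2)** Every cycle in $G_i$ contains a whole lead. Indeed, deleting the leads leaves a forest, and the interior vertices of a lead have degree two.

**Step 1: short paths can be pushed into $G_i$.** Let $P$ be a simple path with at most $g$ edges and both ends in $G_i$. Cut $P$ at every vertex of $G_i$. Each piece is either an edge of $G_i$ or a path with no edge in $G_i$. Call the latter a *detour*.

A detour starts in a junction $r$ and ends in a junction $r'$, both attached to $i$. Its first and last edges are links of other users. The owners of its edges give a walk from $r$ to $r'$ in $H-i$ of length at most $g+1$. If $r\ne r'$, adding $i$ produces a cycle of length at most $g+3$, which is impossible. So every detour returns to the junction it left.

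Replace each detour by the path between its ends inside that junction. This gives a walk $P^{(i)}$ in $G_i$ with the same ends as $P$. An edge owned by $i$ occurs in $P^{(i)}$ once if it lies on $P$, and not at all otherwise.

**Step 2: each detour has at least $L$ edges.** Let $Q$ be a detour at junction $r$, and let $j$ own its first edge $e$. Then $r$ is attached to $j$, so Step 1 applies to $Q$ and $G_j$.

Close the walk $Q^{(j)}$ by a path inside $r$. The resulting closed walk uses $e$ exactly once, so it contains a cycle of $G_j$. By (F2) it contains a lead of $j$. The $L$ edges of this lead are owned by $j$, so they lie on $Q$.

**Proof of (a).** A directed path visits junctions in strictly increasing rank. It therefore visits at most $SD$ junctions, and has at most $g$ edges by (7). It cannot return to a junction it has left, so by Step 1 it has no detour. The directed $s_i$–$t_i$ paths inside $G_i$ are exactly the routes.

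**Proof of (b).** If $|P|>g$, any label works, since a route has at most $SD\le g/L$ trunks.

Otherwise, by (F1), $P^{(i)}$ contains all trunks of some route. The path $P$ itself contains each of these trunks unless a detour starts in its junction. Detours are edge-disjoint, so by Step 2 there are at most $|P|/L$ of them. ∎

## APPENDIX E: Proof of Theorem 2

All parameters in (7), as well as $N$, are constants. The construction thus takes deterministic polynomial time.

**Counting edges.** Let $n$ be the number of trunks. Since $K=|X|N$,
$$n\ge\frac{|X|}{d}R(1-\eta)N\ge\frac{KR}{2d}.$$
The two binary trees of a junction and the links entering it have at most $5S$ edges in total. Each user accounts for at most $|\mathcal A|(L+5)$ further edges, and $K|\mathcal A|(L+5)\le n$ by (7). So at most $6Sn\le\eta Wn$ edges lie outside the trunks. Consequently $|E|\le2Wn$, and a uniform edge is within total variation distance $\eta$ of a uniform trunk edge.

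**Proof of (i).** Take a labeling that satisfies every edge, and send each user $(u,z)$ along route $a_u$. The load of trunk $(\beta,x)$ is the number of slots of $\beta$ switched on in Lemma 2(a). All tests have equally many trunks, so the trunk loads have law $\mu$.

An edge of a junction carries no more flow than its trunk, and an edge owned by a user carries at most one flow. All loads are thus at most $M$, and $d_{TV}(\nu_F,\mu)\le\eta$.

**Routings along routes.** Suppose now that the formula is unsatisfiable, and let each user follow an arbitrary route. Let $p_u(a)$ be the fraction of users $(u,z)$ that follow route $a$.

Fix a test. For its slot $\sigma$, with vertex $u$ and label $a$, let $I_\sigma$ be the set of $z$ for which $(u,z)$ follows route $a$. If $\beta$ is a copy of this test, then trunk $(\beta,x)$ has load
$$\sum_\sigma\mathbf 1\{\pi_{\chi(\beta),\sigma}(x)\in I_\sigma\}.$$
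The $R$ copies have distinct colors, so Lemma 3(a) applies. Discarding the bad points changes the law by at most a further $\eta$. Averaging over tests and applying Lemma 2(b), we obtain
$$d_{TV}\big(\text{load of a uniform trunk},\ \mathrm{Poi}(m)\big)\le3\eta. \tag{11}$$

**Proof of (ii).** By Lemma 4(a), (11) applies to every directed routing. Hence $d_{TV}(\nu_F,\mathrm{Poi}(m))\le4\eta$.

**Proof of (iii).** Let $F=(P_1,\dots,P_K)$ have average load at most $1/\varepsilon$. Let $F'$ send each user along the route given by Lemma 4(b). The total number of missed trunks, summed over users, is at most
$$\frac1L\sum_i|P_i|\le\frac{|E|}{\varepsilon L}\le\frac{2Wn}{\varepsilon L}\le\eta n .$$
On every trunk that no user misses, each edge has at least as much load in $F$ as in $F'$. By (11), the fraction of trunk edges with load at least $k$ in $F$ is at least $\Pr\{\mathrm{Poi}(m)\ge k\}-4\eta$. Passing to all edges loses at most $\eta$ more. Since $5\eta=\varepsilon$, this is (5). ∎

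## APPENDIX F: Proof of Lemma 5

Write $c=c_e$ and assume $x>0$. By (1), $\mathbb E\,c(\mathrm{Poi}(x))\le\rho\,\check c(x)$.

*Convex costs.* A convex function on the nonnegative integers lies above the line through its values at 0 and 1. Replacing one Bernoulli summand by an independent Poisson variable of the same mean therefore cannot decrease the expected cost. Replacing them all gives $\mathbb E\,c(Z)\le\mathbb E\,c(\mathrm{Poi}(x))$.

*Costs with $c(k)\le kc(1)$.* Here $\mathbb E\,c(Z)\le xc(1)$. By (4), $kc(1)\le\rho\,c(k)$ for all $k$, and so $xc(1)\le\rho\,\check c(x)$.

*General costs.* Since $c$ is nondecreasing, it suffices to show that for every $k\ge1$,
$$\Pr\{Z\ge k\}\le3\Pr\{\mathrm{Poi}(x)\ge k\}.$$

Hoeffding [21, Theorem 4] proved that a sum of $n$ independent Bernoulli variables with mean $x$ satisfies $\Pr\{Z\ge k\}\le\Pr\{\mathrm{Bin}(n,x/n)\ge k\}$ for integers $k\ge x+1$. Adding summands of mean zero and letting $n\to\infty$ settles the case $k\ge x+1$, with factor 1.

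If $k\le x$, the Poisson tail is at least $1/2$, because $k$ is a median of $\mathrm{Poi}(k)$.

It remains to treat $x=k-1+t$ with $0<t<1$. Put $v=\Pr\{\mathrm{Poi}(k-1)\ge k\}$. Lowering the Bernoulli means by a total of $t$ and applying the first case gives $\Pr\{Z\ge k\}\le v+t$.

As a function of $x$, the Poisson tail has derivative $e^{-x}x^{k-1}/(k-1)!$, so it is concave on $[k-1,k]$. It is therefore at least $(1-t)v+t/2$. Three times this quantity is at least $v+t$ if $t\le2/3$, and at least 1 otherwise. ∎

## APPENDIX G: Proof of Theorem 3

(a) Minimizing $\sum_e\check c_e(x_e)$ over fractional multicommodity flows is a linear program of polynomial size, with value at most $C^*$. Decompose each user's flow into paths and discard cycles. Let the users sample their paths independently. By Lemma 5, the expected cost is at most $\kappa\rho\,C^*$.

The law of a sum of independent Bernoulli variables can be computed by dynamic programming. The method of conditional expectations therefore makes the algorithm deterministic.

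(b) Define
$$\Psi(x)=\sum_e\frac1h\int_{x_e}^{x_e+h}\check c_e(z)\,dz .$$
The slopes of $\check c_e$ lie in $[0,1]$. So $\Psi$ is convex, its partial derivatives $w_e$ are $(1/h)$-Lipschitz, and
$$\sum_e\check c_e(x_e)\le\Psi(x)\le\sum_e\check c_e(x_e)+h|E|. \tag{12}$$

Let $f^*$ be the load vector of an optimal routing, and let $x^j$ be the virtual loads after round $j$. In that round, $y$ minimizes the total posted price among all routings. Hence
$$\langle\nabla\Psi(x^{j-1}),\,y-f^*\rangle\le\xi K|E|.$$
Put $\Gamma=K^2|E|/h$ and $\Delta_j=\Psi(x^j)-\Psi(f^*)-\xi K|E|$. Convexity and the Lipschitz bound give
$$\Delta_j\le(1-\omega_j)\Delta_{j-1}+\omega_j^2\,\Gamma/2 .$$
Since $\omega_1=1$, induction yields $\Delta_j\le2\Gamma/(j+1)$. By (12),
$$\sum_e\check c_e(x^J_e)\le C^*+h|E|+\xi K|E|+2\Gamma/J .$$

The paths proposed in step 2 do not depend on the random choices in step 4, so the users' final paths are independent. Their expected loads obey the same recursion as the virtual loads, and hence equal $x^J$. Lemma 5 now gives (9). ∎

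## APPENDIX H: Proof of Theorem 5

(a) Let $\lambda$ be the largest error among the $K|E|$ sample means. Hoeffding's lemma gives the standard bound
$$\mathbb E\lambda\le\sqrt{\ln(2K|E|)/(2\tau)}.$$
On $[0,K]$, each estimated envelope is within $\lambda$ of the true one. Its slopes, and hence its prices, are within $2\lambda$ of the true ones. These prices are nonnegative, since the envelope is convex, nonnegative and zero at the origin.

Condition on the samples, apply (9) with $\xi=2\lambda$, and take expectations. Each of the three error terms is at most $\varepsilon/3$. The final routing thus has expected cost at most $\kappa\rho(C^*+\varepsilon)$.

Exploration and the virtual game use $\tau K|E|+O(JK|V|)$ periods, each charged $|E|$. This costs $\mathrm{poly}(K,|V|,|E|)/\varepsilon^2$ in total. Substituting $\varepsilon=T^{-1/3}$ proves the claim.

(b) Choose $\alpha<\alpha'<\alpha''<\rho(c)$. Take the undirected networks of Theorem 1 for the factor $\alpha''$, and divide all costs by $c(K)$. Then $C^*\ge c(1)/c(K)$, which is at least an inverse polynomial. For a suitable polynomial horizon $T$, the policy's expected average cost per period is thus at most $\alpha'C^*$.

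Simulate the policy. Let $F$ be the cheapest routing it uses, or any routing if it uses none. Periods without a routing are charged $|E|\ge C(F)$, so $C(F)$ is at most the average cost per period. By Markov's inequality, $C(F)\le\alpha''C^*$ with probability at least $1-\alpha'/\alpha''$.

For a satisfiable formula, we thus find a routing of unscaled cost at most $\alpha''\theta_1|E|<\theta_2|E|$ with constant probability. For an unsatisfiable formula, no such routing exists. Hence 3SAT is in RP. ∎
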